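# Sharp Stability Boundaries and Optimal Tuning of Momentum Methods for Distributed Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DAGT-HB and DAGT-NES, the heavy-ball and Nesterov methods of Liu, Chen, Cai and Xu for distributed aggregative optimization. Their convergence theorems need momentum below $1/\kappa$, where $\kappa$ is the condition number, and certify no fewer than order $\kappa^2$ iterations. We prove linear convergence for every momentum in $[0,1)$ and determine the best worst-case rate of each method up to absolute constants. Let $m$ be the strong convexity modulus, $\delta$ the spectral gap and $\Lambda$ an explicit coupling constant. With positive semidefinite weights, optimally tuned DAGT-NES needs $\Theta(\sqrt\kappa+(1+\Lambda/m)/\delta)$ iterations per digit of accuracy, and DAGT-HB needs $\Theta(\kappa+(1+\Lambda/m)/\delta)$. For affine aggregation and small step sizes, we also find the stability boundary exactly for DAGT-NES and to first order for DAGT-HB.

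## I. Introduction

In distributed optimization, a group of agents minimizes a common cost using private data and messages between neighbors. Such problems arise in learning, estimation and multi-robot control. Every iteration costs a round of communication, so the dependence of the convergence rate on the problem and on the network matters.

This dependence is well studied for consensus optimization. Gradient tracking converges linearly with a constant step size [3], and it has been accelerated with Nesterov momentum [4]–[6]. Tian, Chai and Xu [7] recently computed exact worst-case rates for two tracking methods without momentum. Optimal methods are also known for separable costs under coupled affine constraints [8].

In aggregative optimization, each agent has its own decision, and its cost also depends on an average formed from all decisions. Li, Xie and Hong [2] introduced this problem together with distributed aggregative gradient tracking (DAGT). Liu, Chen, Cai and Xu [1] added momentum, obtaining DAGT-HB and DAGT-NES, and proved R-linear convergence. Chen et al. [9] proved linear convergence of an accelerated method on unbalanced digraphs.

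The theorems of [1] do not show a benefit from momentum (see Remark 1). Remarks 1 and 2 of [1] leave open the true parameter boundaries and the optimal parameters. We address both questions for the unmodified algorithms. Below, $L_1$ is the smoothness constant, $\kappa=L_1/m$, $\alpha$ is the step size, and $\beta,\gamma$ are the momenta. Our contributions are as follows.

1. **Acceleration.** We give explicit rates for every momentum in $[0,1)$, under assumptions weaker than those of [1]. The iteration count per digit is $O(\kappa+1/\delta+D/m)$ for DAGT-HB and $O(\sqrt\kappa+1/\delta+D/m)$ for DAGT-NES. The constant $D$, defined in (3), does not depend on $L_1$ or $m$.
2. **Optimality.** No constant step size and momentum improve either count by more than an absolute factor. For affine aggregation, the optimal worst-case rate of DAGT-NES is $1-(1+o(1))\,m\delta/(2\Lambda)$ as $m\to0$.
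3. **Boundaries.** For affine aggregation, the boundary of the region of convergence for all $m>0$ is
$$1-\gamma=\frac{\alpha\Lambda}{\delta}\quad\text{(DAGT-NES)},\qquad 1-\beta=(1+o(1))\,\alpha\Big(\frac{L_1}{8}+\frac{\Lambda}{\delta}\Big)\quad\text{(DAGT-HB)}.$$
The first formula is exact below an explicit step size. The second holds as $\alpha\to0$.

The main idea is that tracking errors act on the iterates as a damping force of unknown sign, whose worst-case size can be computed. We use exponentially weighted norms as in the small-gain analysis of [3], and an energy in the style of [11], [12]. The heavy-ball counterexample adapts the roots-of-unity cycles of Goujaud, Taylor and Dieuleveut [10].

Section II sets up the problem. Sections III and IV treat DAGT-HB and DAGT-NES. Section V proves the matching lower bounds, and Section VI concludes.

## II. Preliminaries and Problem Setup

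### A. Basic Notations

Vector norms are Euclidean and matrix norms are induced. For a sequence $\zeta$, write $\Delta\zeta_k=\zeta_k-\zeta_{k-1}$ and $\zeta^-_k=\zeta_{k-1}$. Given $\mu\in(0,1)$ and a horizon $J\ge3$, put
$$q=1-\mu,\qquad [\zeta]=\sum_{k=3}^Jq^{-k}\|\zeta_k\|^2 .$$
We write $X\preceq Y$ if $X-Y$ is bounded above uniformly in $J$. Only an additive constant is hidden. For example, $[\zeta^-]\preceq[\zeta]/q$.

### B. Graph Theory

The $N$ agents communicate through a nonnegative weight matrix $A$, where $A_{ij}>0$ only if agent $i$ receives from agent $j$ or $i=j$. The graph may be directed. Let $K_N=\frac1N\mathbf 1\mathbf 1^\top$, $\mathcal A=A\otimes I_d$ and $\mathcal K=K_N\otimes I_d$.

### C. Problem Formulations

The problem is
$$\min_x\ f(x)=\sum_{i=1}^Nf_i(x_i,u(x)),\qquad u(x)=\frac1N\sum_{i=1}^N\phi_i(x_i)\in\mathbb R^d. \tag{1}$$
Let $F(x,u)=\sum_if_i(x_i,u_i)$ for $u\in\mathbb R^{Nd}$, with partial gradients $\nabla_1F$ and $\nabla_2F$. Let $\phi(x)=\operatorname{col}(\phi_i(x_i))$, and let $\nabla\phi$ be its transposed Jacobian. Then
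$$\nabla f(x)=\nabla_1F(x,\mathcal K\phi(x))+\nabla\phi(x)\,\mathcal K\nabla_2F(x,\mathcal K\phi(x)).$$

Fix $0<m<L_1$, $L_2,L_3>0$ and $\rho\in[0,1)$.

**Assumption 1:** $A$ is doubly stochastic and $\|A-K_N\|\le\rho$.

**Assumption 2:** Each $f_i$ is differentiable, and $f$ is $L_1$-smooth and $m$-strongly convex, with minimizer $x^*$.

**Assumption 3:** $\nabla_2F$ has Lipschitz constant $L_2$ in $(x,u)$.

**Assumption 4:** Each $\phi_i$ is differentiable with Lipschitz constant $L_3$.

The papers [1], [2] also require $\nabla_1F+\nabla\phi\,\mathcal K\nabla_2F$ to be $L_1$-Lipschitz in $(x,u)$. We do not. If Assumption 3 is given in the norm $\|x\|+\|u\|$, as in [2], our version holds with $\sqrt2L_2$.

Let $\mathcal P$ be the class of all instances satisfying Assumptions 1–4, with any $N$ and any dimensions. Let $\mathcal P_+$ be the subclass with $A$ symmetric positive semidefinite, and $\mathcal P_a$ the subclass with all $\phi_i$ affine. Define $\delta=1-\rho$ and
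$$\Lambda=\begin{cases}2L_2L_3,&L_3\le1,\\ L_2(1+L_3^2),&L_3\ge1,\end{cases} \tag{2}$$
$$D=\frac{\Lambda}{\delta}+\frac{3L_2L_3^2}{\delta^2}\ \text{ on }\mathcal P\text{ and }\mathcal P_a,\qquad D=\frac{3\Lambda}{\delta}\ \text{ on }\mathcal P_+ . \tag{3}$$

**Definition 1:** For a method with fixed parameters, the worst-case rate $r(\mathcal C)$ on a class $\mathcal C$ is the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all instances and initial points. The optimal iteration count is
$$\mathcal T(\mathcal C)=\big(1-\inf r(\mathcal C)\big)^{-1},$$
where the infimum is over step sizes $\alpha>0$ and momenta in $[0,1)$.

**Lemma 1:** The full gradient of $F$ satisfies $\|\nabla F(x,u+c)-\nabla F(x,u)\|\le L_2\|c\|$.

*Proof:* The function $(x,u)\mapsto F(x,u+c)-F(x,u)=\int_0^1\langle\nabla_2F(x,u+tc),c\rangle dt$ is differentiable and $L_2\|c\|$-Lipschitz. This bounds its gradient. ∎

**Lemma 2:** Let $\mu<\delta$ and $\chi=\delta/(\delta-\mu)$. If $\|\zeta_k\|\le\lambda\|\zeta_{k-1}\|+\|\xi_k\|$ with $0\le\lambda\le\rho$, then $(1-\lambda)^2[\zeta]\preceq q\chi[\xi]$.

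*Proof:* By convexity, $\|\zeta_k\|^2\le\lambda\|\zeta_{k-1}\|^2+\|\xi_k\|^2/(1-\lambda)$. Summing gives $(1-\lambda/q)[\zeta]\preceq[\xi]/(1-\lambda)$. Finally, $(1-\lambda)/(1-\lambda-\mu)\le\chi$. ∎

The next two results are used only for lower bounds.

**Lemma 3** [13]: Finitely many triples $(x_j,g_j,c_j)$ are the points, gradients and values of a convex $L$-smooth function if and only if
$$c_i\ge c_j+\langle g_j,x_i-x_j\rangle+\tfrac1{2L}\|g_i-g_j\|^2\quad\text{for all }i,j.$$

**Lemma 4** [10]: There is an absolute constant $C_0$ such that, for every step size and momentum, the centralized heavy-ball method either has asymptotic rate at least $1-C_0/\kappa$ on some $L_1$-smooth, $m$-strongly convex quadratic, or fails to converge from some initialization on some $L_1$-smooth, $m$-strongly convex function.

## III. DAGT-HB

Both algorithms of [1] have the form
$$\begin{aligned}
x_{k+1}&=x_k+b(x_k-x_{k-1})-\alpha\big(\nabla_1F(y_k,u_k)+\nabla\phi(y_k)s_k\big),\\
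u_{k+1}&=\mathcal Au_k+\phi(y_{k+1})-\phi(y_k),\\
s_{k+1}&=\mathcal As_k+\nabla_2F(y_{k+1},u_{k+1})-\nabla_2F(y_k,u_k),
\end{aligned}\tag{4}$$
with $u_0=\phi(y_0)$ and $s_0=\nabla_2F(y_0,u_0)$. DAGT-HB takes $b=\beta$ and $y_k=x_k$. The lemmas of this section also allow $y_k=x_k+b(x_k-x_{k-1})$, which is needed in Section IV.

Since $A$ is doubly stochastic,
$$\mathcal Ku_k=\mathcal K\phi(y_k),\qquad \mathcal Ks_k=\mathcal K\nabla_2F(y_k,u_k). \tag{5}$$
Write $\theta=1-b$, $v=\Delta x$, $w=\Delta y$, $\tilde u=(I-\mathcal K)u$ and $\tilde s=(I-\mathcal K)s$. The gradient error is
$$e_k=\nabla_1F(y_k,u_k)+\nabla\phi(y_k)s_k-\nabla f(y_k).$$
Throughout Sections III and IV,
$$0<\mu\le\bar\mu:=\min\Big\{\frac{\alpha m}{\theta+\alpha m},\ \frac\theta8,\ \frac\delta8\Big\}. \tag{6}$$
In particular, $q\ge7/8$ and $\chi/q\le64/49$.

### A. Auxiliary Results

Put $\ell=\min\{1,L_3\}$ and $M=\ell^2+L_3^2$, so that $\Lambda=L_2M/\ell$. We first bound the gradient error by the tracking errors.

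**Lemma 5:** $\|e_k\|^2\le M\big(L_2^2\|\tilde u_k\|^2/\ell^2+\|\tilde s_k\|^2\big)$.

*Proof:* Let $B=\nabla\phi(y_k)^\top$, so $\|B\|\le L_3$. For a unit vector $\nu$, (5) gives
$$\langle\nu,e_k\rangle=\big\langle\operatorname{col}(\nu,\mathcal KB\nu),\nabla F(y_k,u_k)-\nabla F(y_k,\mathcal Ku_k)\big\rangle+\langle(I-\mathcal K)B\nu,\tilde s_k\rangle .$$
Apply Lemma 1 and Cauchy–Schwarz, using $\ell^2(1+\|\mathcal KB\nu\|^2)+\|(I-\mathcal K)B\nu\|^2\le M$. ∎

Next we bound the error by the velocity of the query points. The distance to $x^*$ does not enter.

**Lemma 6:** On each class, with $D$ as in (3),
$$[e]\preceq\chi^2D^2[w]. \tag{7}$$
On $\mathcal P_a$ we also have
$$[e]\preceq\chi^2(\Lambda/\delta)^2\big([w]+[\Delta w]/\delta^2\big). \tag{8}$$

*Proof:* Split $\phi(y_k)-\phi(y_{k-1})=\bar\xi_k+\xi_k$ into its components in the range and kernel of $\mathcal K$. Then $[\bar\xi]+[\xi]\le L_3^2[w]$ and $\tilde u_k=\mathcal A\tilde u_{k-1}+\xi_k$. The sum $\Delta u_k=\bar\xi_k+\Delta\tilde u_k$ is orthogonal. Lemma 2 and Assumption 3 give
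$$[\tilde u]\preceq\frac{q\chi}{\delta^2}[\xi],\qquad [\tilde s]\preceq\frac{q\chi L_2^2}{\delta^2}\big([w]+[\bar\xi]+[\Delta\tilde u]\big).$$
Since $[\xi]/\ell^2+[w]+[\bar\xi]\le(M/\ell^2)[w]$, Lemma 5 yields
$$[e]\preceq\frac{\chi}{\delta^2}\big(\Lambda^2[w]+ML_2^2[\Delta\tilde u]\big). \tag{9}$$
We bound $[\Delta\tilde u]$ in three ways.

- In general, $[\Delta\tilde u]\preceq(4/q)[\tilde u]\preceq4\chi L_3^2[w]/\delta^2$.
- On $\mathcal P_+$, decompose $\ker\mathcal K$ into orthogonal eigenspaces of $\mathcal A$, with eigenvalues $\lambda\in[0,\rho]$. In each, $\Delta\tilde u_k=\xi_k-(1-\lambda)\tilde u_{k-1}$. Lemma 2 gives $[\Delta\tilde u]\preceq(2+2\chi)[\xi]\le4\chi L_3^2[w]$.
- On $\mathcal P_a$, we have $\Delta\tilde u_k=\mathcal A\Delta\tilde u_{k-1}+\Delta\xi_k$ and $\|\Delta\xi_k\|\le L_3\|\Delta w_k\|$. Lemma 2 gives $[\Delta\tilde u]\preceq\chi L_3^2[\Delta w]/\delta^2$.

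Insert these bounds in (9), and use $\chi\ge1$ and $ML_2^2L_3^2\le\min\{2L_2^2L_3^4,\Lambda^2\}$. ∎

The last lemma is an energy inequality. Translate so that $x^*=0$ and $f(x^*)=0$. For a parameter $\eta\in[0,\frac12]$, define
$$h_k=x_k-qx_{k-1},\qquad a_k=\Delta h_k=v_k-qv_{k-1},\qquad p_k=x_k-\eta v_k,$$
$$E_k=\alpha m\|p_k\|^2+b\|h_k\|^2,\qquad b'=b/q,\qquad\theta'=1-b'=(\theta-\mu)/q .$$
Note that $7\theta/8\le\theta'\le\theta$.

**Lemma 7:** If $0<\alpha G\le\theta-2\mu$, then
$$\begin{aligned}
&q^{-J}\big(E_J-\eta\theta\|v_J\|^2\big)+q(2\theta-4\mu-\alpha G)[v]+\big(b'-\eta(1+b')\big)[a]\\
&\qquad\preceq\alpha L_1[p-y^-]+\frac{\alpha}{q^2G}[e].
\end{aligned}\tag{10}$$
Moreover, $\|v_J\|^2\le2E_J$ if $\theta\le1/8$.

*Proof:* Let $H_k=p_k-qp_{k-1}=h_k-\eta a_k$. Expand $f$ around $y_{k-1}$, using smoothness at $p_k$ and strong convexity at $p_{k-1}$ and $0$, the latter two with weights $q$ and $\mu$. The point $x_{k-1}$ lies on the segment from $p_{k-1}$ to $y_{k-1}$, so
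$$q\|y_{k-1}-p_{k-1}\|^2+\mu\|y_{k-1}\|^2\ge q\|y_{k-1}-x_{k-1}\|^2+\mu\|y_{k-1}\|^2\ge q\mu\|x_{k-1}\|^2 .$$
Therefore
$$f(p_k)-qf(p_{k-1})\le\langle\nabla f(y_{k-1}),H_k\rangle+\frac{L_1}2\|p_k-y_{k-1}\|^2-\frac{mq\mu}2\|x_{k-1}\|^2. \tag{11}$$

By (4), $\alpha\nabla f(y_{k-1})=-(\theta'v_k+b'a_k)-\alpha e_{k-1}$. Polarization, with $h_k-v_k=\mu x_{k-1}$, $h_k-a_k=h_{k-1}$ and $v_k-a_k=qv_{k-1}$, gives
$$\begin{aligned}
2\langle\theta'v_k+b'a_k,H_k\rangle={}&\|h_k\|^2-b'\|h_{k-1}\|^2+\theta'\big((1-\eta)\|v_k\|^2+\eta q^2\|v_{k-1}\|^2\big)\\
&+\big(b'-\eta(1+b')\big)\|a_k\|^2-\theta'\mu^2\|x_{k-1}\|^2 .
\end{aligned}$$
Substitute this into $2\alpha$ times (11). The terms in $\|x_{k-1}\|^2$ can be discarded because $\theta'\mu\le\theta\mu\le\alpha mq$ by (6). Multiply by $q^{-k}$ and sum over $3\le k\le J$. Up to constants independent of $J$:

- The function values telescope to $2\alpha q^{-J}f(p_J)\ge\alpha mq^{-J}\|p_J\|^2$.
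- The $h$-terms sum to $(1-b/q^2)[h]+(b/q^2)q^{-J}\|h_J\|^2\ge(\theta-2\mu)[h]+bq^{-J}\|h_J\|^2$.
- The $v$-terms sum to $\theta'(1-\eta\mu)[v]-\theta'\eta q^{1-J}\|v_J\|^2\ge(\theta-2\mu)[v]-\eta\theta q^{-J}\|v_J\|^2$.

For the error term, use
$$2|\langle e_{k-1},H_k\rangle|\le qG\|H_k\|^2+\|e_{k-1}\|^2/(qG).$$
Since $H_k=(1-\eta)h_k+\eta h_{k-1}$, we have $[H]\preceq[h]/q$. The error thus contributes at most $\alpha G[h]+\alpha[e]/(q^2G)$, which leaves $[h]$ with the nonnegative coefficient $\theta-2\mu-\alpha G$. The identity
$$\|h_k\|^2=q\|v_k\|^2+\mu\big(\|x_k\|^2-q\|x_{k-1}\|^2\big)$$
shows that $q[v]\preceq[h]$. This proves (10).

Finally, $h_J=(1-\mu(1-\eta))v_J+\mu p_J$, so $q\|v_J\|\le\|h_J\|+\mu\|p_J\|$. By (6), $\mu^2\le\alpha m/8$. If $\theta\le1/8$, Cauchy–Schwarz gives $q^2\|v_J\|^2\le(1/b+1/8)E_J\le2q^2E_J$. ∎

### B. Main Result

**Theorem 1:** Let Assumptions 1–4 hold and let $\beta\in[0,1)$.

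(i) If $\alpha(L_1+2D)\le1-\beta$, then DAGT-HB satisfies $\|x_k-x^*\|^2=O((1-\bar\mu)^k)$.

(ii) For each $c>L_1/8+\Lambda/\delta$ there is $\alpha_1>0$, independent of $m$, such that DAGT-HB converges R-linearly on $\mathcal P_a$ whenever $\alpha\le\alpha_1$ and $1-\beta\ge c\alpha$.

*Proof:* Here $w=v$ and $p_k-y_{k-1}=(1-\eta)v_k$.

(i) Take $\mu=\bar\mu$, $\eta=0$ and $G=\chi D/q$. Then $\alpha G\le\frac{32}{49}\theta\le\theta-2\mu$. By (7) and (10),
$$q^{-J}E_J+\big(2q(\theta-2\mu)-\alpha L_1-2\alpha G\big)[v]\preceq0 .$$
The coefficient of $[v]$ is at least $(\frac{21}{16}-\frac{64}{49})\theta>0$. Hence $\alpha m\|x_J\|^2\le E_J=O(q^J)$.

(ii) Choose $\eta\in(0,\frac12)$ with $(1-\eta)^2L_1/2+\Lambda/\delta<c$. Then choose $\alpha_1$ with
$$\alpha_1\big(L_1+2D+3\Lambda/\delta^3\big)<\min\{1/8,\ 1-2\eta\}.$$
By (i), we may assume $\theta<\alpha(L_1+2D)$, so $\theta<1/8$. Take $G=\chi\Lambda/(q\delta)$, which is admissible in Lemma 7 for small $\mu$. Since $\Delta v_k=(a_k-\mu v_k)/q$, we have $[\Delta v]\le3([a]+\mu^2[v])$. Thus (8) and (10) give
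$$\tfrac12q^{-J}E_J+c_v[v]+c_a[a]\preceq0, \tag{12}$$
where
$$c_v=q(2\theta-4\mu-\alpha G)-\alpha L_1(1-\eta)^2-\alpha G\Big(1+\frac{3\mu^2}{\delta^2}\Big),\qquad c_a=b'-\eta(1+b')-\frac{3\alpha G}{\delta^2}.$$
As $\mu\to0$, $c_v$ tends to $2\theta-2\alpha\Lambda/\delta-\alpha L_1(1-\eta)^2>0$. The limit of $c_a$ is at least $1-2\eta-\theta-3\alpha\Lambda/\delta^3>0$. So $E_J=O(q^J)$ for some $\mu>0$. Then $p_J$, $v_J$ and $x_J=p_J+\eta v_J$ are all $O(q^{J/2})$. ∎

**Remark 1:** Theorems 1 and 2 of [1] require a nonnegative $4\times4$ matrix to have spectral radius below one. Every principal submatrix must then have the same property. For either matrix, the indices $\{1,2\}$ force the momentum below $1/\kappa$, and the indices $\{1,3\}$ force $\alpha<m\delta/(L_1^2L_3(1+L_3))$. The first diagonal entry is $1-m\alpha$, so the certified iteration count is at least $L_3(1+L_3)\kappa^2/\delta$.

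**Corollary 1:** Taking $\beta=0$ and $\alpha=1/(L_1+2D)$ in (6) gives $1/\bar\mu=O(\kappa+1/\delta+D/m)$.

## IV. DAGT-NES

DAGT-NES starts from arbitrary $x_0,y_0$ and iterates
$$x_{k+1}=y_k-\alpha\big(\nabla_1F(y_k,u_k)+\nabla\phi(y_k)s_k\big),\qquad y_{k+1}=x_{k+1}+\gamma(x_{k+1}-x_k),$$
with the trackers of (4). For $k\ge1$ this is (4) with $b=\gamma$ and $y_k=x_k+\gamma v_k$, so Lemmas 5–7 apply.

### A. Auxiliary Results

Since $\gamma v_{k-1}=b'(v_k-a_k)$, we now have
$$p_k-y_{k-1}=(\theta'-\eta)v_k+b'a_k,\qquad w_k=(1+\gamma-b')v_k+b'a_k. \tag{13}$$
The choice $\eta=\theta'$ removes $v$ from the smoothness term in (10). This is why $L_1$ will be absent from the boundary.

**Lemma 8:** Let $W=\theta'[v]+b'[a]$. Then $[w]\le5W/(4\theta')$. If $\theta\le1/8$, then also
$$[w]+\frac{[\Delta w]}{\delta^2}\preceq\Big(1+\mu+\frac{20\mu^2}{\delta^2}\Big)[v]+\frac{22}{\delta^2}[a]+q^{-J}\|v_J\|^2 .$$

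*Proof:* See Appendix A. ∎

### B. Main Result

**Theorem 2:** Let Assumptions 1–4 hold and let $\gamma\in[0,1)$.

(i) If $\alpha\le1/(2L_1)$ and $4\alpha D\le1-\gamma$, then DAGT-NES satisfies $\|x_k-x^*\|^2=O((1-\bar\mu)^k)$.

(ii) Suppose that
$$\alpha\le\alpha_0:=\min\Big\{\frac1{2L_1},\frac{\delta^3}{200\Lambda}\Big\},\qquad1-\gamma>\frac{\alpha\Lambda}{\delta}.$$
Then there is $\mu_0>0$, depending only on $\alpha,\gamma,\Lambda,\delta$, such that on $\mathcal P_a$
$$\|x_k-x^*\|^2=O((1-\mu)^k),\qquad\mu=\min\Big\{\mu_0,\frac{\alpha m}{1-\gamma+\alpha m}\Big\}.$$

*Proof:* (i) Take $\mu=\bar\mu$, $\eta=0$ and $G=\chi D/q$. Then $\alpha G\le\frac{16}{49}\theta$, and
$$q(2\theta-4\mu-\alpha G)\ge\tfrac78\big(\tfrac32-\tfrac{16}{49}\big)\theta\ge\theta' .$$
By (13) and convexity, $[p-y^-]\le W$. By (7) and Lemma 8,
$$\frac{\alpha[e]}{q^2G}\preceq\alpha G[w]\le\frac{16}{49}\cdot\frac87\cdot\frac54\,W\le\frac W2 .$$
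So (10) gives $q^{-J}E_J+W\preceq W/2+W/2$. Hence $\alpha m\|x_J\|^2\le E_J=O(q^J)$.

(ii) Since $L_2L_3^2\le\Lambda$, we have $4\alpha D\le16\alpha\Lambda/\delta^2<1/8$. Part (i) therefore covers $\theta>1/8$.

For $\theta\le1/8$, take $\eta=\theta'$ and $G=\chi\Lambda/(q\delta)$. Because $\alpha\Lambda/\delta<\theta$, we have $\alpha G\le\theta-2\mu$ for small $\mu$. By (13), $[p-y^-]\le[a]$. Also,
$$b'-\eta(1+b')-\alpha L_1\ge1-3\theta'-\tfrac12\ge\tfrac18,\qquad(\eta\theta+\alpha G)\|v_J\|^2\le\tfrac14\|v_J\|^2\le\tfrac12E_J .$$
Combining (8), (10) and Lemma 8 gives (12) with
$$c_v=q(2\theta-4\mu-\alpha G)-\alpha G\Big(1+\mu+\frac{20\mu^2}{\delta^2}\Big),\qquad c_a=\frac18-\frac{22\alpha G}{\delta^2}.$$
As $\mu\to0$, $c_v$ tends to $2(\theta-\alpha\Lambda/\delta)>0$, and the limit of $c_a$ is at least $\frac18-\frac{22}{200}>0$.

None of these conditions involves $m$. Choose $\mu_0\le\min\{\theta,\delta\}/8$ so that they hold for all $\mu\le\mu_0$. For the stated $\mu$, we obtain $E_J=O(q^J)$ and hence $x_J=p_J+\eta v_J=O(q^{J/2})$. ∎

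**Remark 2:** If $D\le\sqrt{mL_1/8}$, part (i) admits the centralized tuning $\alpha=1/(2L_1)$, $\gamma=1-1/\sqrt{2\kappa}$. It gives $1/\bar\mu=O(\sqrt\kappa+1/\delta)$.

**Corollary 2:** The tuning
$$\alpha=\frac1{2L_1+4D},\qquad1-\gamma=\max\{4\alpha D,\sqrt{\alpha m}\}$$
satisfies part (i) and gives $1/\bar\mu=O(\sqrt\kappa+1/\delta+D/m)$.

*Proof:* Put $S=(\alpha m)^{-1/2}=\sqrt{2\kappa+4D/m}$. Then $1/\theta\le S$ and $\theta/(\alpha m)=\max\{4D/m,S\}$. Substitute in (6). ∎

## V. Worst-Case Examples

We now show that the preceding bounds are sharp. Put $Y(z)=z$ for DAGT-HB and $Y(z)=(1+\gamma)z-\gamma$ for DAGT-NES. Then $x_k=z^k$ corresponds to $y_k=z^{k-1}Y(z)$.

It is enough to construct solutions of (4) that satisfy (5). Indeed, add the constant $u_{i,0}-\phi_i(y_{i,0})$ to $\phi_i$, and add the linear term $\langle s_{i,0}-\nabla_2f_i(y_{i,0},u_{i,0}),u\rangle$ to $f_i$. By (5), each family of corrections sums to zero. So $f$, the constants and the recursion are unchanged, and the solution now has the prescribed initialization.

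### A. Auxiliary Results

In Lemmas 9 and 11, $r=r(\mathcal P_+\cap\mathcal P_a)$ for either method.

**Lemma 9:** We have $r\ge\rho$. If $r\le1-\sigma$ with $\sigma\ge0$, then $\alpha L_1\le4$, $\sigma^2\le\alpha m$ and $\sigma\theta\le2\alpha m$.

*Proof:* Take $A=\rho I+\delta K_2$, $\phi_1\equiv1$, $\phi_2\equiv-1$ and $f_i=\frac m2x_i^2+L_2x_iu$. Then $x^*=0$ and $u_{1,k}=\rho^k$. By (4), $\rho^k$ is a fixed linear combination of $x_{1,k+1},x_{1,k},x_{1,k-1}$. Hence $r\ge\rho$.

Next take one agent with cost $\lambda x^2/2$, where $\lambda\in\{m,L_1\}$. The roots of $Q_\lambda(z)=(z-1)(z-b)+\alpha\lambda Y(z)$ have modulus at most $1-\sigma$. Therefore $Q_{L_1}(-1)\ge0$, $Q_m(1)\ge\sigma^2$ and $Q_m(1-\sigma)\ge0$. These give the three inequalities in turn. ∎

The next family attains the constant $\Lambda$. Identify $\mathbb R^2$ with $\mathbb C$. Let $t_0,t_1\ge0$ and $c_0$ be given by
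$$t_0^2=\max\{0,(L_3^2-1)/2\},\qquad t_1^2=L_3^2-t_0^2,\qquad c_0=L_2/\sqrt{1+t_0^2},$$
so that $2c_0t_1(1+t_0^2)=\Lambda$. Take $A=\rho I+\delta K_N$, $x_i\in\mathbb C$ and $u=(u^{(0)},\dots,u^{(N)})\in\mathbb C^{N+1}$. Let $\phi_i(x_i)$ have entry $t_0x_i$ in position $0$, entry $t_1x_i$ in position $i$, and zeros elsewhere. For a convex $L$-smooth function $g$, set
$$f_i(x_i,u)=g(x_i)+\frac{m_N}2|x_i|^2\pm c_0\langle u^{(i)},x_i+t_0u^{(0)}\rangle,\qquad m_N=m+\frac\Lambda N. \tag{14}$$
Write $T(z)=(z-1)/(z-\rho)$ and $T_N=1/N+(1-1/N)T$.

**Lemma 10:** If $L+m+2\Lambda/N\le L_1$, this instance lies in $\mathcal P_+\cap\mathcal P_a$. Let $z\notin\{0,\rho\}$ and $\lambda\in\mathbb C$, and suppose that $\nabla g(y)=\lambda y$ at all points $y=z^{k-1}Y(z)$. Then $x_{i,k}=z^k$ extends to a solution of (4) and (5) whenever
$$(z-1)(z-b)+\alpha Y(z)\big(\lambda+m_N\pm\Lambda T_N(z)\big)=0. \tag{15}$$

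*Proof:* See Appendix B. ∎

**Lemma 11:** Let $r\le1-\sigma$ with $0\le\sigma\le\delta/4$, and put $\Lambda_\sigma=(1-4\sigma)\Lambda-3m$. Then
$$(\theta-\sigma)(\delta-2\sigma)\ge\alpha\Lambda_\sigma .$$
If $\Lambda_\sigma>0$, then also $\sigma(\Lambda+\Lambda_\sigma)\le m\delta$.

*Proof:* Use Lemma 10 with $g=0$, and let $N\to\infty$. By continuity of roots and $r\ge\rho$, all roots of
$$P_\pm(z)=(z-1)(z-b)(z-\rho)+\alpha Y(z)\big(m(z-\rho)\pm\Lambda(z-1)\big)$$
have modulus at most $1-\sigma$. The monic real polynomials $t\mapsto P_\pm(1-\sigma+t)$ thus have all roots in the closed left half-plane, so their coefficients are nonnegative. Using $1-2\sigma\le Y(1-\sigma)\le1$ and $Y'\le2$, we get
$$0\le P_-'(1-\sigma)\le(\theta-\sigma)(\delta-2\sigma)-\alpha\Lambda_\sigma .$$
If $\Lambda_\sigma>0$, then $\theta>\sigma$, and $P_+(1-\sigma)\ge0$ gives
$$\alpha Y(1-\sigma)\big(m(\delta-\sigma)-\Lambda\sigma\big)\ge\sigma(\theta-\sigma)(\delta-\sigma)\ge\alpha\sigma\Lambda_\sigma .$$
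Since $0<Y(1-\sigma)\le1$, the second claim follows. ∎

The last example accounts for the term in $\delta^{-2}$ in (3).

**Lemma 12:** Either method diverges on some instance in $\mathcal P$ if, for some $\sigma>0$,
$$m+\frac{\sigma(\theta+\sigma)}{\alpha}<\frac{\sigma L_2L_3^2}{(\delta+\sigma)^2}. \tag{16}$$

*Proof:* See Appendix C. ∎

### B. Main Result

**Theorem 3 (boundaries):** Fix $L_1,L_2,L_3,\rho$. In each case below, for all sufficiently small $m>0$, the method fails to converge on some instance of the stated class.

(i) Either method, on $\mathcal P_+\cap\mathcal P_a$, if $1-b<\alpha\Lambda/\delta$ or $\alpha L_1>4$.

(ii) Either method, on $\mathcal P$, if $1-b<\alpha L_2L_3^2/\delta^2$.

(iii) DAGT-HB, on $\mathcal P_+\cap\mathcal P_a$, if $1-\beta\le c\alpha$ with $c<L_1/8+\Lambda/\delta$, and $\alpha$ is below a threshold depending only on $c,L_1,\Lambda,\delta$.

*Proof:* (i) Lemmas 9 and 11 with $\sigma=0$ give $r>1$ for small $m$.

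(ii) Choose $\sigma$ small and then $m$ small, so that (16) holds.

(iii) By (i), we may assume $\Lambda/\delta\le\theta/\alpha\le c$. Fix $0<L<L_1$ with $c<L/8+\Lambda/\delta$. Put
$$n=\big\lceil2\pi\sqrt{2/(\alpha L)}\big\rceil,\quad\omega=\frac{2\pi}n,\quad z=e^{\mathrm i\omega},\quad\lambda_0=-\frac{(z-1)(z-\beta)}{\alpha z}+\Lambda T(z).$$
Then
$$\operatorname{Re}\lambda_0=\frac{(1+\beta)(1-\cos\omega)}\alpha+\Lambda\operatorname{Re}T(z),\qquad\operatorname{Im}\lambda_0=-\Big(\frac\theta\alpha-\frac{\Lambda\delta}{|z-\rho|^2}\Big)\sin\omega .$$
As $\alpha\to0$, uniformly in the allowed $\beta$, we have $\lambda_0\to L/2$ and
$$|\operatorname{Im}\lambda_0|\cot(\omega/2)\le2(c-\Lambda/\delta)+o(1).$$
Since $2(c-\Lambda/\delta)<L/4$, for small $\alpha$ the number $\lambda=\lambda_0$ satisfies
$$|\operatorname{Im}\lambda|\cot(\omega/2)<\operatorname{Re}\lambda-|\lambda|^2/L. \tag{17}$$
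Now define $\lambda$ by (15) with the minus sign. It tends to $\lambda_0$ as $m\to0$ and $N\to\infty$. So (17) and $L+m+2\Lambda/N\le L_1$ both hold for small $m$ and large $N$.

For the triples $(z^j,\lambda z^j,0)$, the condition of Lemma 3 reads
$$\operatorname{Im}\lambda\,\sin(j\omega)\le(1-\cos j\omega)\big(\operatorname{Re}\lambda-|\lambda|^2/L\big),\qquad1\le j<n .$$
It follows from (17), because $|\cot(j\omega/2)|\le\cot(\omega/2)$. Hence there is a convex $L$-smooth $g$ with $\nabla g(z^j)=\lambda z^j$. Lemma 10 gives the periodic trajectory $x_{i,k}=z^k$. ∎

Part (i) matches Theorem 2(ii), and part (iii) matches Theorem 1(ii). This establishes the two boundary formulas in the introduction. Parts (i) and (ii) also show that, on both $\mathcal P$ and $\mathcal P_+$, the step-size range of Theorem 2(i) is within a factor $16$ of the largest range valid for all $m$.

**Theorem 4 (optimal rates):** For $\mathcal C\in\{\mathcal P,\mathcal P_+\}$, with $D$ as in (3) and absolute implied constants,
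$$\mathcal T_{\rm HB}(\mathcal C)=\Theta\Big(\kappa+\frac1\delta+\frac Dm\Big),\qquad\mathcal T_{\rm NES}(\mathcal C)=\Theta\Big(\sqrt\kappa+\frac1\delta+\frac Dm\Big).$$
Moreover, for fixed $L_1,L_2,L_3,\rho$,
$$\lim_{m\to0}m\,\mathcal T_{\rm NES}(\mathcal P_a)=\frac{2\Lambda}{\delta}. \tag{18}$$

*Proof:* The upper bounds follow from Corollaries 1 and 2, since $\sqrt{1-\bar\mu}\le1-\bar\mu/2$. We bound $\mathcal T$ below by each term separately.

- Lemma 9 gives $\mathcal T\ge1/\delta$ and $\mathcal T\ge\sqrt\kappa/2$.
- Lemma 4, applied to one agent whose cost does not depend on $u$, gives $\mathcal T_{\rm HB}\ge\kappa/C_0$.
- If $\Lambda\ge8m$, then $\sigma=m\delta/\Lambda$ satisfies $\Lambda_\sigma>0$ and $\sigma(\Lambda+\Lambda_\sigma)>m\delta$. Lemma 11 gives $\mathcal T\ge\Lambda/(m\delta)$. If $\Lambda<8m$, then $\mathcal T\ge1/\delta\ge\Lambda/(8m\delta)$.
- Suppose $r(\mathcal P)\le1-\sigma$ with $\sigma=17m\delta^2/(L_2L_3^2)$. By Lemma 9, $\sigma\le\delta$ and the left side of (16) is at most $4m$. Its right side is at least $17m/4$, so Lemma 12 gives a contradiction. Hence $\mathcal T(\mathcal P)\ge L_2L_3^2/(17m\delta^2)$.

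For (18), fix $\varepsilon\in(0,1)$. Take $\alpha=\alpha_0$ and $1-\gamma=(1+\varepsilon)\alpha\Lambda/\delta$. For small $m$, Theorem 2(ii) holds with $\mu=\alpha m/(\theta+\alpha m)$. Thus
$$\mathcal T_{\rm NES}(\mathcal P_a)\le2+2(1+\varepsilon)\Lambda/(m\delta).$$
Conversely, let $\sigma=(1+\varepsilon)m\delta/(2\Lambda)$. Then $\Lambda_\sigma\to\Lambda$, so $\sigma(\Lambda+\Lambda_\sigma)>m\delta$ for small $m$. By Lemma 11, no tuning has $r\le1-\sigma$, so $\mathcal T_{\rm NES}(\mathcal P_a)\ge1/\sigma$. Let $\varepsilon\to0$. ∎

**Remark 3:** The lower bounds concern the classes of Section II. The affine examples also satisfy the additional Lipschitz condition of [1], [2], with constant at most $L_1+L_2(1+2L_3)$. The nonlinear example of Lemma 12 does not satisfy that condition. It is not used for $\mathcal P_+$ or $\mathcal P_a$.

## VI. Conclusion

We have determined the optimal worst-case rates of DAGT-HB and DAGT-NES, up to absolute constants, in all five problem parameters. Heavy-ball momentum improves on DAGT by at most a constant factor. Nesterov momentum replaces $\kappa$ by $\sqrt\kappa$, and it attains the centralized order $\sqrt\kappa$ exactly when $1/\delta+D/m=O(\sqrt\kappa)$.

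The exact constants require affine aggregation, and the boundary formulas also require small step sizes. We do not decide convergence on the boundary itself. The lower bounds apply to these two methods with constant parameters, and other algorithms may depend more mildly on $D/m$.

## VII. Appendix

### A. Proof of Lemma 8

In (13), both $1+\gamma-b'$ and $b'$ lie in $[0,1]$. Cauchy–Schwarz gives
$$\|w_k\|^2\le(1/\theta'+b')\big(\theta'\|v_k\|^2+b'\|a_k\|^2\big).$$
The first claim follows from $\theta'b'\le1/4$.

The identity $2\langle v_k,a_k\rangle=\|v_k\|^2-q^2\|v_{k-1}\|^2+\|a_k\|^2$ gives
$$\sum_{k=3}^J2q^{-k}\langle v_k,a_k\rangle\preceq\mu[v]+[a]+q^{-J}\|v_J\|^2 .$$
Expanding $\|w_k\|^2$ by (13), we obtain $[w]\preceq(1+\mu)[v]+2[a]+q^{-J}\|v_J\|^2$.

Next, $\Delta w_k=(1+\gamma)\Delta v_k-\gamma\Delta v_{k-1}$, so $\|\Delta w_k\|^2\le6\|\Delta v_k\|^2+3\|\Delta v_{k-1}\|^2$. If $\theta\le1/8$, then $q\ge63/64$. With $\Delta v_k=(a_k-\mu v_k)/q$, this yields
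$$[\Delta w]\preceq(6+3/q)(2/q^2)\big([a]+\mu^2[v]\big)\le20\big([a]+\mu^2[v]\big).$$
Combine the two bounds, using $\delta\le1$. ∎

### B. Proof of Lemma 10

The linear map $\phi_i$ has norm $(t_0^2+t_1^2)^{1/2}=L_3$. The linear map $\nabla_2f_i$ has entry $\pm c_0t_0u^{(i)}$ in position $0$ and entry $\pm c_0(x_i+t_0u^{(0)})$ in position $i$. Its norm is $c_0\sqrt{1+t_0^2}=L_2$.

Let $\bar x$ be the mean of the $x_i$. The last terms of (14) contribute
$$\pm\frac{c_0t_1}N\big(\|x\|^2+t_0^2N|\bar x|^2\big)$$
to $f$. The Hessian of this expression has norm $\Lambda/N$. So $f$ is $m$-strongly convex and $(L+m+2\Lambda/N)$-smooth.

For this $A$, a tracker with input $z^k\zeta$ has the solution $z^k(\mathcal K\zeta+T(z)(I-\mathcal K)\zeta)$, which has the correct average. A coordinate in which all agents have the same input is therefore tracked exactly. If only agent $i$ has a nonzero input in a coordinate, its own estimate is $T_N(z)$ times that input. With $y=z^{k-1}Y(z)$, agent $i$ thus holds
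$$u^{(0)}=t_0y,\quad u^{(i)}=t_1T_Ny,\quad s^{(0)}=\pm c_0t_0t_1T_Ny,\quad s^{(i)}=\pm c_0(1+t_0^2)T_Ny .$$
Its search direction is
$$\nabla g(y)+m_Ny\pm c_0u^{(i)}+t_0s^{(0)}+t_1s^{(i)}=(\lambda+m_N\pm\Lambda T_N)y .$$
The first line of (4) now reduces to (15). ∎

### C. Proof of Lemma 12

Let $R=1+\sigma$ and $0<t<L_3$. Choose a $C^1$ function $\psi$ on $\mathbb R$ with $|\psi'|\le L_3$ and
$$\psi(R^k)=\frac{t\sigma(-R)^k}{2+\sigma},\qquad\psi'(R^k)=(-1)^kt\qquad(k\ge0).$$
Such a function exists because the prescribed derivatives and the consecutive secant slopes all have modulus $t<L_3$. On each interval, one takes a continuous $\psi'$ with the required end values and mean. To the left of $1$, extend $\psi$ affinely.

Take $N=2$, $A=-\rho I+(1+\rho)K_2$, $\phi_1=\psi$, $\phi_2=0$ and
$$f_1=\frac m2x_1^2+\frac{L_2}4\psi(x_1)^2-\frac{L_2}2u^2,\qquad f_2=\frac m2x_2^2-\frac{L_2}2u^2 .$$
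Then $f=\frac m2\|x\|^2$, so the instance is in $\mathcal P$.

Let $x_{1,k}=R^{k+1}/Y(R)$ and $x_{2,k}=0$, so that $y_{1,k}=R^k$. With $\tau=(2+\sigma)/(\delta+\sigma)$, the tracker equations and (5) are solved by
$$u_k=\tfrac12\psi(R^k)\,(1+\tau,\ 1-\tau),\qquad s_k=-\tfrac{L_2}2\psi(R^k)\,(1+\tau^2,\ 1-\tau^2).$$
Agent 2 has search direction zero. Agent 1 has search direction
$$mR^k-\tfrac{L_2}2\tau^2\psi(R^k)\psi'(R^k)=(m-\Gamma(t))R^k,\qquad\Gamma(t)=\frac{L_2t^2\sigma(2+\sigma)}{2(\delta+\sigma)^2}.$$
So the first line of (4) holds if $\Gamma(t)=m+\sigma(\theta+\sigma)/(\alpha Y(R))$. Since $Y(R)\ge1$, condition (16) provides such a $t\in(0,L_3)$. The resulting trajectory is unbounded. ∎
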